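# The Exact Cost of Error Control and of Fixed Routing Losses in Online Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

In online verification, each language model response is routed to one of $K$ weak verifiers, and a costly oracle is called as needed to keep false accepts and false rejects below target rates. The OMVV algorithm has sublinear regret for a squared routing loss, but this loss omits oracle calls. We determine how far its guarantee can be extended to total cost.

Suppose that errors are controlled on every time window, as they are by OMVV, and that the probability of a correct response stays in a known interval. Then the minimax excess cost per round, relative to a finite class of threshold policies, converges to a constant $\Gamma$ that does not depend on the pool. We give an algorithm that attains it. For a common target $\alpha\le1/4$ and the interval $[\rho,1-\rho]$, we find $\Gamma$ in closed form. It is $1/4$ at $\rho=1/2$, however small $\alpha$ is. For $\rho\le\alpha$ it is $1-2\alpha$, the cost of ignoring the verifiers and flipping coins.

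The same constant limits routing on i.i.d. streams with calibrated verifiers and a known base rate: the best fixed routing loss selects a verifier whose worst-case excess cost is exactly $\Gamma$. With balanced labels and a common target $\alpha\le 1/4$, the squared loss can lose at least $1-4\sqrt\alpha$.

## 1 INTRODUCTION

Checking every response of a language model against ground truth is expensive. Selective verification lets a weak verifier settle most responses and sends the rest to an oracle (Kiyani et al., 2026). Hajihashemi and Shen (2026) extend this approach to a pool of verifiers. Their algorithm, OMVV, controls both error rates on arbitrary streams. It routes by exponential weights on the loss

$$\lambda(s_{k,t}-g_t)^2+(1-\lambda)c_k, \tag{1}$$

where $s_{k,t}$ is the score of verifier $k$, $c_k$ is its call cost, and $g_t$ is the true label. They prove $O(\sqrt T)$ regret for (1), and interpret this as approaching the accuracy and cost of the best fixed verifier.

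However, (1) does not count oracle calls, and the number of calls that a verifier needs is not an average of any per-response loss. For example, let half of the responses be correct and set both targets to $0.2$.

- One verifier accepts all correct responses and 40% of incorrect ones.
- A second rejects all incorrect responses and 40% of correct ones.
- A third imitates one of the first two at random.

Each of the first two needs the oracle on 21% of rounds, while the third never needs it. Yet the expected loss of the third is the average of the other two, whatever the loss. No loss ranks it strictly above both.

We find the exact size of this obstruction, and show that the same quantity governs streams whose difficulty shifts.

**Contributions.**

I) Among algorithms that control errors on every window, we determine the asymptotic minimax excess cost for every known range of base rates. We evaluate it in closed form for symmetric ranges with a common target at most $1/4$, and for a constant base rate when the targets are small enough. At the targets $0.2$ of the main OMVV experiments, coin flipping is minimax optimal once the fraction of correct responses can move between 20% and 80%.

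II) We give an algorithm that attains this value against any finite policy class, up to $\tilde O(K^{1/3}T^{2/3})$ in total cost. It calls one verifier per round and pays for every label. Its error guarantee holds on arbitrary streams.

III) On i.i.d. streams with calibrated verifiers and a known base rate, we identify the best fixed routing loss and its exact worst-case excess cost. With balanced labels and a common target, every loss that is independent of the target, including (1), has worst-case excess cost arbitrarily close to one oracle call per round at suitably small targets.

## 2 RELATED WORKS

Kiyani et al. (2026) control both error rates with one weak verifier. They also show that two thresholds minimize a weighted sum of errors and queries, a form of the reject-option loss of Chow (1970). Our routing loss has this form, and the new element is the choice of weights. Neither their work nor OMVV compares the online oracle cost with a benchmark.

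Closest to our adversarial results is the work of Mannor et al. (2009). They show that, under long-term constraints, the best feasible action in hindsight cannot generally be matched, while a convexified benchmark can be attained by approachability (Blackwell, 1956). We use both ideas. Castiglioni et al. (2022) guarantee a fraction of the optimal reward that vanishes with the feasibility margin, and here that margin is at most the error target. Yeh et al. (2026) prove the impossibility for online conformal risk control, and then restrict attention to comparators that are safe on almost every round. Srinivas (2025) and Gui et al. (2026) quantify the cost of coverage for prediction sets. In contrast, we keep the comparator that is feasible only in aggregate and compute the exact additive gap for verification.

A separate line of work asks when losses rank information sources correctly. Nguyen et al. (2009) characterize the surrogate losses that order quantizers as the 0–1 loss does. Vu et al. (2026) observe that metrics such as $F_1$ are not averages of fixed scores, and optimize them directly when routing among LLM judges offline. We determine how much the best fixed score must lose when the metric is verification cost.

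## 3 PROBLEM SETUP

We use the model of OMVV. We write $\alpha=\alpha_I$ and $\beta=\alpha_{II}$ for the positive false-accept and false-reject targets, and assume $\sigma:=\alpha+\beta<1$.

**Stream.** At round $t\le T$, a label $g_t\in\{0,1\}$ and scores $s_{1,t},\dots,s_{K,t}\in[0,1]$ are drawn from a law that may depend on the whole history $\mathcal F_{t-1}$. Scores are taken after any combiner has been applied. The stream has *base rate in* $I=[\pi_-,\pi_+]\subset(0,1)$ if $\Pr(g_t=1\mid\mathcal F_{t-1})\in I$ for all $t$. For a base rate $\pi$, we write $\pi_1=\pi$ and $\pi_0=1-\pi$.

**Verification.** The algorithm selects $k_t$, pays $c_{k_t}\in[0,1]$, and sees $s_{k_t,t}$. It then chooses $d_t\in\{A,R,Q\}$, meaning accept, reject, or defer to the oracle. An oracle call costs $1$, reveals $g_t$, and is recorded by $O_t=1$. It is required when $d_t=Q$ and is otherwise optional. For a window $J$ of consecutive rounds, let $\mathrm{Cost}(J)=\sum_{t\in J}(c_{k_t}+O_t)$.

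**Error control.** The excess errors on $J$ are

$$X_0(J)=\sum_{t\in J}\mathbf 1\{g_t=0\}(\mathbf 1\{d_t=A\}-\alpha),\qquad X_1(J)=\sum_{t\in J}\mathbf 1\{g_t=1\}(\mathbf 1\{d_t=R\}-\beta).$$

An algorithm has *window control* if there is a nonnegative $\varepsilon_T=o(T)$ such that $\mathbb E X_0(J),\mathbb E X_1(J)\le\varepsilon_T$ for every stream and every window. OMVV has this property. Claims 1–3 in the proof of its Theorem 1, telescoped over $J$, give $\varepsilon_T=K(1/\eta+2/q_{\min})$ in the notation of that paper.

**Benchmark.** A policy $j$ consists of a verifier $k(j)$ and a map $h_j:[0,1]\to\{A,R,Q\}$. Its decision at round $t$ is $e_{j,t}=h_j(s_{k(j),t})$.

Let $\Pi$ be a finite class of policies. We assume that it contains, for each verifier, the policy that always defers and the policy that accepts above $1/2$ and rejects otherwise. Two-threshold policies on a grid are the main example. Let $\mathrm{OPT}(J)$ be the least average cost on $J$ of a distribution over $\Pi$ whose two average excess errors on the realized window are nonpositive.

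> **Problem Statement.**
> **Given:** the targets, the call costs, the class $\Pi$, the horizon $T$, and the interval $I$.
> **Goal:** maintain window control on all streams, and minimize the worst case of $\mathbb E[\mathrm{Cost}([T])-\mathrm{OPT}([T])]/T$ over streams with base rate in $I$.

## 4 METHODOLOGY

**Cost of one verifier.** Let $\mu$ be a finitely supported law of a signal and a label. A *rule* $\psi$ maps each signal to a distribution on $\{A,R,Q\}$. It is *feasible* if $\Pr(A\mid g=0)\le\alpha$ and $\Pr(R\mid g=1)\le\beta$. Let $C(\mu)$ be the least value of $\Pr(Q)$ over feasible rules. The coin-flipping rule accepts with probability $\alpha$, rejects with probability $\beta$, and otherwise defers. Hence $C(\mu)\le1-\sigma$.

A *binary verifier* $(a,b)$ outputs $A$ or $R$, with false-accept rate $a$ and false-reject rate $b$. Write $C_\pi(a,b)$ for its value of $C$ at base rate $\pi$. Define

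$$\Gamma(I)=\sup\sum_n w_n\,C_{\pi^{(n)}}(a_n,b_n), \tag{2}$$

where the supremum is over finite mixtures of binary verifiers with $\pi^{(n)}\in I$ that satisfy

$$\sum_n w_n\pi_0^{(n)}(a_n-\alpha)\le0,\qquad \sum_n w_n\pi_1^{(n)}(b_n-\beta)\le0 .$$

Such a mixture meets both targets without the oracle. The objective is the cost of meeting them on each component separately.

**Routing loss.** Problem (2) is linear in the mixture, and the perfect verifier $(0,0)$ is strictly feasible. By Lagrange duality, there are $p_0,p_1\ge0$ with

$$C_\pi(a,b)\le\Gamma(I)+p_0\pi_0(a-\alpha)+p_1\pi_1(b-\beta)\quad\text{for all }\pi\in I,\ a,b\in[0,1]. \tag{3}$$

We replace (1) by $c_k+\ell(e,g)$, where $e$ is the decision that a policy proposes and

$$\ell(e,g)=\mathbf 1\{e=Q\}+p_0\mathbf 1\{g=0\}(\mathbf 1\{e=A\}-\alpha)+p_1\mathbf 1\{g=1\}(\mathbf 1\{e=R\}-\beta). \tag{4}$$

For $I=\{1/2\}$ and $\alpha=\beta\le1/4$, one can take $p_0=p_1=1/(4\alpha)$. The loss bounds the cost of repairing the proposals so that they meet the targets.

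**Lemma 1 (Repair).** *Every law $\nu$ of $(e,g)\in\{A,R,Q\}\times\{0,1\}$ with base rate $\pi\in I$ satisfies*

$$C(\nu)\le\nu(e=Q)+C_\pi(a,b)\le\Gamma(I)+\mathbb E_\nu\ell(e,g),$$

*where $a=\nu(e=A\mid g=0)$ and $b=\nu(e=R\mid g=1)$.*

*Proof.* Defer when $e=Q$, and otherwise apply the optimal rule of the binary verifier $(a,b)$. Each outcome $(e,g)$ with $e\ne Q$ is at most as likely under $\nu$ as under that verifier. This gives feasibility and the first inequality. The second is (3). ∎

### 4.1 ALGORITHM

The algorithm keeps a weight $W(i)$ for each policy $i\in\Pi$ and for each error type $i\in\{0,1\}$. It combines the minimax step of Blackwell (1956), in the exponential form of Lee et al. (2022), with importance-weighted audits (Auer et al., 2002; Cesa-Bianchi et al., 2005). An additive floor on the weights, in the spirit of Herbster and Warmuth (1998), extends the guarantees to windows.

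For a rule $\psi$ acting on proposals, put

$$u_0(\psi;e,g)=\mathbf 1\{g=0\}(\psi(A|e)-\alpha),\qquad u_1(\psi;e,g)=\mathbf 1\{g=1\}(\psi(R|e)-\beta).$$

Write $\Gamma=\Gamma(I)$ and $W(\Pi)=\sum_{j\in\Pi}W(j)$. At each round we choose $\psi$ so that every law $\nu$ with base rate in $I$ satisfies

$$\mathbb E_\nu\Big[W(0)u_0+W(1)u_1+W(\Pi)\big(\psi(Q|e)-\ell(e,g)-\Gamma\big)\Big]\le0. \tag{5}$$

Lemma 1 supplies such a rule for each $\nu$. The expression is bilinear on a product of polytopes, so the minimax theorem supplies one rule for all $\nu$. A linear program of constant size finds it.

Given $\delta\in(0,1)$, set

$$m=|\Pi|+2,\quad \Lambda=\log\frac{2m(T+1)}\delta,\quad B=5+\max(p_0,p_1),\quad q=\Big(\frac{K\Lambda}T\Big)^{1/3},\quad \eta=\frac{q^2}{2BK}.$$

**Algorithm 1 (Route and Repair).** Set $W_0(i)=1$ for all $i$. For $t=1,\dots,T$:

1. **Prepare.** Let $\bar w_t(j)=W_{t-1}(j)/W_{t-1}(\Pi)$. Choose $\psi_t$ satisfying (5) for $W_{t-1}$.
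2. **Audit or route.** With probability $q$, audit: draw $k_t$ uniformly and set $d_t=Q$. Otherwise draw $j\sim\bar w_t$, call verifier $k(j)$, and draw $d_t\sim\psi_t(\cdot|e_{j,t})$.
3. **Estimate.** With $\xi_t(j)=(K/q)\mathbf 1\{\text{audit},\ k_t=k(j)\}$, set
$$\hat v_t(i)=\sum_j\bar w_t(j)\xi_t(j)\,u_i(\psi_t;e_{j,t},g_t)\qquad(i=0,1),$$
$$\hat v_t(i)=\sum_j\bar w_t(j)\xi_t(j)\big[c_{k(j)}+\psi_t(Q|e_{j,t})\big]-\xi_t(i)\big[c_{k(i)}+\ell(e_{i,t},g_t)+\Gamma\big]\qquad(i\in\Pi).$$
4. **Update.** Set $W_t(i)=W_{t-1}(i)\exp(\eta\hat v_t(i))+1$.
5. **Safeguard.** If $\sum_iW_t(i)>\exp(2\Lambda)$, defer on all remaining rounds.

## 5 THEORETICAL ANALYSIS

The theorems below are proved in Appendix A.

**The constant.** We first evaluate (2). Write $z_+=\max(z,0)$.

**Theorem 1 (Value of $\Gamma$).**

*(a) Let $\alpha=\beta\le1/4$ and $I=[\rho,1-\rho]$. If $\rho\le\alpha$, then $\Gamma(I)=1-2\alpha$. If $\alpha\le\rho\le1/2$, then*

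$$\Gamma(I)=(1-\rho)^2-\alpha^2+\frac{\big(\alpha-(1-\rho)(1-2\rho)\big)_+^2}{4\rho(1-\rho)}.$$

*(b) If $\alpha\le\pi_1(1-\sigma)$ and $\beta\le\pi_0(1-\sigma)$, then*

$$\Gamma(\{\pi\})=\frac14+\frac{(\pi_0\alpha-\pi_1\beta)^2}{4\pi_0\pi_1}.$$

*(c) Let $\theta=\frac{\pi_+(1-\pi_-)}{\pi_-(1-\pi_+)}$ be the odds ratio of $I$. If $(1+\sqrt\theta)\max(\alpha,\beta)\le1$, then*

$$-\alpha\beta\le\Gamma(I)-\frac\theta{(1+\sqrt\theta)^2}\le\max(\alpha,\beta).$$

Table 1 evaluates part (a) at the two targets used in the OMVV experiments.

| Range of base rates | $\{0.5\}$ | $[0.4,0.6]$ | $[0.3,0.7]$ | $[0.2,0.8]$ |
|---|---|---|---|---|
| $\alpha=\beta=0.2$ | 0.250 | 0.327 | 0.450 | 0.600 |
| $\alpha=\beta=0.25$ | 0.250 | 0.315 | 0.428 | 0.500 |

*Table 1: Values of $\Gamma$ in oracle calls per round. The last column equals the oracle frequency of coin flipping.*

**Excess cost.** No algorithm with window control improves on $\Gamma$, and Algorithm 1 attains it.

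**Theorem 2 (Lower bound).** *Fix $I$, $K$, the call costs, and $\epsilon>0$. There are streams of independent rounds with base rate in $I$ on which one policy in $\Pi$ uses the cheapest verifier, never defers, and meets both targets on $[T]$ with probability $1-o(1)$. On these streams, every algorithm with window control has*

$$\mathbb E\sum_{t\le T}O_t\ge(\Gamma(I)-\epsilon)T-o(T).$$

*If $\sigma\le1/2$ and control is required only on the windows $[1,t]$, the same holds with $1/4$ in place of $\Gamma(I)$.*

**Theorem 3 (Error control and cost).** *Let $T\ge K\Lambda$ and $\Delta=10B(K\Lambda)^{1/3}T^{2/3}$. On every stream, with probability at least $1-\delta$, Algorithm 1 has $X_0(J),X_1(J)\le\Delta$ for all windows $J$. If the base rate is in $I$, then with probability at least $1-\delta$ these bounds hold together with*

$$\mathrm{Cost}(J)\le\mathrm{OPT}(J)+\Gamma(I)|J|+\Delta\quad\text{for all windows }J.$$

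Taking $\delta=1/T$ shows that, for fixed $\Pi$, the minimax value of the problem in Section 3 converges to $\Gamma(I)$.

**Fixed routing losses.** Theorem 2 uses a shifting stream. Routers with a fixed loss meet the same constant without any shift.

Fix $\pi$. A *calibrated verifier* is a finitely supported law $\mu$ of $(s,g)$ with base rate $\pi$ and $\Pr(g=1\mid s)=s$. With call cost $c$, its optimal stand-alone cost is $V(\mu,c)=c+C(\mu)$. A *routing loss* has the form $f(s,g)+\kappa c$, where $f$ is any real function and $\kappa\ge0$. Write $L(\mu,c)$ for its mean, and define its *price* as

$$\sup\{V(\mu,c)-V(\mu',c'):L(\mu,c)\le L(\mu',c')\}.$$

The *equal-cost price* restricts the supremum to $c=c'$. Let $e^\star(s)$ minimize $s\ell(e,1)+(1-s)\ell(e,0)$, with $\ell$ built for $I=\{\pi\}$, and put $f^\star(s,g)=\ell(e^\star(s),g)$.

**Theorem 4 (Best routing loss).**

*(a) Every routing loss has price at least $\Gamma(\{\pi\})$. The loss $f^\star+c$ has exactly this price.*

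*(b) If $\pi=1/2$ and $\alpha=\beta\le1/5$, the least equal-cost price is $1/4-\alpha^2$.*

*(c) Suppose that a routing loss has price $P$ and that $\mathbb E_\mu f$ is not constant in $\mu$. For each $\epsilon>0$, there is an i.i.d. stream with two calibrated verifiers, of stand-alone costs $V_1$ and $V_2$, on which every algorithm with window control and $o(T)$ expected regret for this loss has*

$$\mathbb E\,\mathrm{Cost}([T])\ge(\min(V_1,V_2)+P-\epsilon)T-o(T).$$

*The same holds with equal call costs when $P$ is the equal-cost price.*

The optimal loss depends on the targets. This dependence is necessary.

**Theorem 5 (Losses that ignore the target).** *Let $\pi=1/2$ and $\alpha=\beta\le1/4$.*

*(a) There is an i.i.d. stream with two calibrated verifiers of equal call cost with the following property. A threshold policy for the second verifier makes no errors and defers with probability $2\sqrt\alpha$. For any $\lambda\in(0,1]$, every algorithm with window control and $o(T)$ expected regret for (1) makes at least $(1-2\sqrt\alpha)T-o(T)$ oracle calls in expectation.*

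*(b) For every $f$ that does not depend on $\alpha$, the equal-cost price has limit superior $1$ as $\alpha\to0$.*

Part (a) applies to OMVV when its combined scores are these calibrated scores. At $\alpha=0.01$, it asymptotically calls the oracle on at least 80% of rounds, although a verifier in its pool is error-free with 20%. This is consistent with the regret theorem of Hajihashemi and Shen, but shows that the theorem does not extend to total cost.

## 6 CONCLUSION

Under window control, the best asymptotic guarantee on verification cost is an excess of $\Gamma$ per round, and routing by (4) with a repair step attains it. At a fixed base rate, the same constant is the least price of any fixed routing loss.

We have not shown that the $T^{2/3}$ term is optimal. When control is required only on initial segments, we prove a lower bound of $1/4$. This is tight for $I=\{1/2\}$ and $\alpha=\beta\le1/4$, but we do not determine the value for shifting base rates under that weaker requirement.

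## A Proofs

### A.1 Proof of Theorem 1

We first compute $C_\pi(a,b)$. We then bound it by affine functions and exhibit mixtures for the lower bounds. The *mirror image* of a statement exchanges $(a,\alpha,\pi_0)$ with $(b,\beta,\pi_1)$. Note that $C_\pi(a,b)=0$ when $a\le\alpha$ and $b\le\beta$. Put

$$H(r)=(1-\beta-\alpha/r)(\pi_1+\pi_0r),\qquad S=\pi_0a-\pi_1b.$$

**Claim 1 (Binary verifiers).** *Let $a\ge\alpha$, $a+b\le1$, and $r=a/(1-b)$. If $b\le\beta$, then $C_\pi(a,b)=H(r)_+$. If $b\ge\beta$, then*

$$C_\pi(a,b)=(\pi_1+S)\Big(1-\frac\alpha a\Big)+(\pi_0-S)\Big(1-\frac\beta b\Big)=H(r)+\pi_0(1-r)\Big(1-\frac\beta b\Big). \tag{6}$$

*Proof.* Since $a+b\le1$, both signals have likelihood ratio at most $1/r$. Thus every rule and every decision $d$ satisfy $\Pr(d\mid1)\le\Pr(d\mid0)/r$.

Let $b\le\beta$. A feasible rule has $\Pr(Q\mid1)\ge1-\beta-\alpha/r$ and $\Pr(Q\mid0)\ge r\Pr(Q\mid1)$, so $\Pr(Q)\ge H(r)_+$. For equality, reject on signal $R$. On signal $A$, accept with probability $\alpha/a$, reject with probability $\min\{(\beta-b)/(1-b),\,1-\alpha/a\}$, and otherwise defer.

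Let $b\ge\beta$. A feasible rule has $\Pr(A)\le\alpha(\pi_0+\pi_1/r)=(\pi_1+S)\alpha/a$. By the mirror image, $\Pr(R)\le(\pi_0-S)\beta/b$. Both bounds are attained by following signal $A$ with probability $\alpha/a$, following signal $R$ with probability $\beta/b$, and otherwise deferring. Substituting $a=r(1-b)$ gives the second form in (6). ∎

Call $(a,b)$ *interior* if $a\ge\alpha$, $b\ge\beta$, and $a+b\le1$.

**Claim 2 (Reduction).** *Let $F(a,b)$ be affine and nondecreasing in each variable. Among points where $C_\pi>0$, if $C_\pi\le F$ on the two axes and at interior points, then $C_\pi\le F$ everywhere.*

*Proof.* If $a+b>1$, scale the point down to $a+b=1$. This does not increase $F$, and by Claim 1 the cost there takes its largest possible value $1-\sigma$. So assume $a+b\le1$.

If $b<\beta$ and $C_\pi(a,b)>0$, then $r(1-\beta)>\alpha$. The point lies on the segment from $(r,0)$ to the interior point $(r(1-\beta),\beta)$, and $C_\pi$ is constant on this segment. The case $a<\alpha$ is the mirror image. ∎

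**Claim 3 (Symmetric targets).** *Let $\alpha=\beta$, $0<\rho\le1/2$, $u>0$, and $p=1-\alpha+u^2/\alpha$. Suppose that $p\alpha\ge\rho/(4(1-\rho))$. If $\pi\in[\rho,1-\rho]$ and $C_\pi(a,b)>0$, then*

$$C_\pi(a,b)-p(\pi_0a+\pi_1b-\alpha)\le G(u):=(1-\rho)^2-\alpha^2+\big(u-\sqrt{\rho(1-\rho)}\big)^2 .$$

*Proof.* Apply Claim 2. The expressions $H(r)$ and (6) are affine in $\pi$, so it suffices to bound them at the endpoints. By symmetry, take $\pi_0=\rho$. Expanding and applying AM–GM gives

$$H(r)-p(\pi_0r-\alpha)=\pi_1-\alpha^2+u^2-\frac{\alpha\pi_1}r-\frac{u^2\pi_0r}\alpha\le\pi_1-\alpha^2+u^2-2u\sqrt{\pi_0\pi_1}=G(u). \tag{7}$$

This handles the axis $b=0$. On the other axis, the leading $\pi_1$ is replaced by $\pi_0\le\pi_1$.

At an interior point, we have

$$\pi_0a+\pi_1b=\pi_0r+(\pi_1-\pi_0r)b\ge\pi_0r+\pi_1(1-r)b,\qquad \pi_0\Big(1-\frac\alpha b\Big)\le\frac{\pi_0b}{4\alpha}\le p\pi_1b .$$

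By (6), the left side of the claim is therefore at most the left side of (7). ∎

**Proof of (a).** Let $\rho\ge\alpha$ and

$$u=\min\Big\{\sqrt{\rho(1-\rho)},\ \frac{1-\rho-\alpha}{2\sqrt{\rho(1-\rho)}}\Big\}.$$

Then $G(u)$ is the stated formula. If the first term is the minimum, then $p\alpha\ge\rho(1-\rho)$. If the second is, then $p\alpha\ge\alpha-\alpha^2+(1/2-\alpha)^2=1/4$. In both cases Claim 3 applies. Moreover,

$$G(u)-p\alpha=1-\rho-\alpha-2u\sqrt{\rho(1-\rho)}\ge0,$$

so the inequality of Claim 3 also holds where $C_\pi=0$. Averaging it over a feasible mixture gives $\Gamma\le G(u)$.

Equality holds in (7) at $r=(\alpha/u)\sqrt{(1-\rho)/\rho}\ge\alpha/\rho$. In the first case, $r=\alpha/\rho\le1$. In the second, $r=2\alpha(1-\rho)/(1-\rho-\alpha)\le1$, because $(1-\rho)(1-2\alpha)\ge1/4\ge\alpha$.

Let $w=\alpha/(\rho r)\le1$. Put weight $w/2$ on $(r,0)$ at base rate $1-\rho$, weight $w/2$ on its mirror image, and weight $1-w$ on $(0,0)$ at base rate $1/2$. Both constraints in (2) hold with equality, and the objective is at least

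$$wH(r)=wG(u)+(1-w)p\alpha.$$

This equals $G(u)$, since $w=1$ in the first case and $p\alpha=G(u)$ in the second.

At $\rho=\alpha$ the formula gives $1-2\alpha$. Since $\Gamma$ is monotone in $I$ and at most $1-2\alpha$, the case $\rho\le\alpha$ follows. ∎

**Proof of (b).** Let $D=\pi_0\alpha-\pi_1\beta$, $m_1=\pi_1+D$, and $m_0=\pi_0-D$. We show that

$$C_\pi(a,b)\le F(a,b):=\frac{m_1^2\,a}{4\pi_1\alpha}+\frac{m_0^2\,b}{4\pi_0\beta}.$$

This gives $\Gamma\le F(\alpha,\beta)$, which is the stated value. We again use Claim 2.

For the axis $b=0$, write

$$\frac{\alpha\pi_1H(r)}r=\Big(\pi_1(1-\beta)-\frac{\alpha\pi_1}r\Big)\Big(\alpha\pi_0+\frac{\alpha\pi_1}r\Big)\le\frac{m_1^2}4, \tag{8}$$

since the two factors sum to $m_1$. The other axis is the mirror image.

At an interior point, set

$$x=\frac\alpha a,\quad y=\frac\beta b,\quad U_1=\frac{m_1}{\pi_1}-2x,\quad U_0=\frac{m_0}{\pi_0}-2y,\quad N=\frac x{\pi_1}+\frac y{\pi_0}.$$

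By (6) and Cauchy–Schwarz,

$$F-C_\pi=\frac{\pi_1U_1^2}{4x}+\frac{\pi_0U_0^2}{4y}-S(y-x)\ge\frac{(U_1-U_0)^2}{4N}-S(y-x).$$

Expanding gives $SN=D/(\pi_0\pi_1)+(a+b)(y-x)$. Hence $U_1-U_0=SN+(2-a-b)(y-x)$. Using $(z+z')^2\ge4zz'$ and $a+b\le1$, we obtain

$$\frac{(U_1-U_0)^2}{4N}\ge\big[(2-a-b)S(y-x)\big]_+\ge S(y-x).$$

For the lower bound, (8) is tight at $r=2\alpha\pi_1/(\pi_1(1-\beta)-\pi_0\alpha)$. The hypothesis gives $2\alpha<r\le1$. Define $r'$ by the mirror image. Put weight $\alpha/r$ on $(r,0)$, weight $\beta/r'$ on $(0,r')$, and the remaining weight on $(0,0)$. This mixture is feasible and has objective $F(\alpha,\beta)$. ∎

**Proof of (c).** Let $x=1/(1+\sqrt\theta)\le1/2$, so that $(1-x)^2=\theta/(1+\sqrt\theta)^2$.

Give base rate $\pi_+$ weight $w$ and base rate $\pi_-$ weight $1-w$, where $(1-w)(1-\pi_-)=\sqrt\theta\,w(1-\pi_+)$. The first component then holds a share $x$ of the incorrect responses, and the second holds a share $x$ of the correct ones. Assigning them the verifiers $(\alpha/x,0)$ and $(0,\beta/x)$ is therefore feasible. If $\bar\pi$ is the overall base rate, Claim 1 bounds the objective below by

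$$(1-\beta-x)\big((1-x)\bar\pi_1+\alpha\bar\pi_0\big)+(1-\alpha-x)\big((1-x)\bar\pi_0+\beta\bar\pi_1\big)=(1-x)^2-\alpha\beta .$$

For the upper bound, follow the two signals with probabilities $\min(1,\alpha/a)$ and $\min(1,\beta/b)$. This gives

$$C_\pi(a,b)\le\pi_1(1-\alpha/a)_++\pi_0(1-\beta/b)_++\pi_0a+\pi_1b.$$

In a feasible mixture, $\pi_0a+\pi_1b$ averages to at most $\max(\alpha,\beta)$. It therefore suffices to prove

$$\pi_1\Big(1-\frac\alpha a\Big)_++\pi_0\Big(1-\frac\beta b\Big)_+-\frac{x^2\pi_+}{1-\pi_+}\pi_0\Big(\frac a\alpha-1\Big)-\frac{x^2(1-\pi_-)}{\pi_-}\pi_1\Big(\frac b\beta-1\Big)\le(1-x)^2 .$$

The left side is affine in $\pi$. At $\pi=\pi_+$, the last two coefficients are $x^2\pi_1$ and $(1-x)^2\pi_0$. The bound then follows from

$$(1-1/z)_+-s^2(z-1)\le\max\{s^2,(1-s)^2\}\qquad(z\ge0),$$

applied with $s=x$ and $s=1-x$. The endpoint $\pi_-$ is the mirror image. ∎

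### A.2 Proof of Theorem 2

**Claim 4 (Averaging).** *Suppose that on a window $J$ of length $n$, each round is independent of the past and $(s_{1,t},g_t)$ has law $\mu$. Call a round regular if the algorithm selects verifier 1 or an exact copy of it. Let $n'$ be the expected number of other rounds in $J$. If $\mathbb EX_0(J),\mathbb EX_1(J)\le\varepsilon_T$, then*

$$\mathbb E\sum_{t\in J}O_t\ge nC(\mu)-n'-\frac{\varepsilon_T}{\min(\alpha\pi_0,\beta\pi_1)} .$$

*Proof.* For $d\in\{A,R\}$, define

$$\psi(d|s)=\frac1n\sum_{t\in J}\Pr(t\text{ is regular},\ d_t=d\mid s_{1,t}=s).$$

Given $s_{1,t}$, the event in this sum is independent of $g_t$. So $\psi$ has error rates at most $(1+\zeta)\alpha$ and $(1+\zeta)\beta$, where $\zeta=\varepsilon_T/(n\min(\alpha\pi_0,\beta\pi_1))$. Dividing its accept and reject probabilities by $1+\zeta$ makes it feasible. Hence the expected number of regular rounds with $d_t\ne Q$ is at most $n(1+\zeta)(1-C(\mu))\le n(1-C(\mu)+\zeta)$. ∎

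We may assume $\epsilon<1/2$. Take a mixture in (2) with objective at least $\Gamma-\epsilon/2$. Mix in the perfect verifier with weight $\epsilon/2$. Both constraints become strict, and the objective remains at least $\Gamma-\epsilon$.

Lay out the components as consecutive i.i.d. blocks of lengths $w_nT+O(1)$. All $K$ verifiers report the same score, which is $1$ for signal $A$ and $0$ for signal $R$. By the law of large numbers, following the cheapest verifier meets both targets on $[T]$ with probability $1-o(1)$. Applying Claim 4 to each block, with $n'=0$, gives the bound.

For the last statement, use a constant base rate. Place the verifier $(2\alpha,2\beta)$ on the first $\lfloor(1/2-\epsilon)T\rfloor$ rounds and the perfect verifier afterwards. Both aggregate constraints are strict, and $C_\pi(2\alpha,2\beta)=1/2$ by (6). Apply Claim 4 to the first block only. ∎

### A.3 Proof of Theorem 3

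Let $\tau$ be the round at which the safeguard fires, or $T$ if it never fires. The processes in Claims 5–7 are stopped at $\tau$.

Each $\xi_t(j)$ lies in $[0,K/q]$ and has mean $1$ given $\mathcal F_{t-1}$, the label, and the scores. The two brackets in step 3 have absolute values at most $2$ and $B-2$, and $|u_i|\le1$. Writing $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, we get

$$|\hat v_t(i)|\le BK/q,\qquad \mathbb E_t|\hat v_t(i)|\le B,\qquad \mathbb E_t\hat v_t(i)^2\le B^2K/q .$$

The parameters satisfy $\Lambda\ge1$, $q\le1$, and

$$\Lambda/\eta=2BqT,\qquad \omega:=\eta^2B^2K/q=\Lambda/(4T),\qquad \Delta=10BqT.$$

We use $e^z\le1+z+z^2$ for $|z|\le1$.

**Claim 5 (Estimated sums).** *For every $i$ and every window $J\subseteq[1,\tau]$, we have $\sum_{t\in J}\hat v_t(i)\le5BqT$.*

*Proof.* Let $J$ end at $t'$. All weights are at least $1$, and $W_t(i)\ge W_{t-1}(i)\exp(\eta\hat v_t(i))$. Therefore

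$$\exp\Big(\eta\sum_{t\in J}\hat v_t(i)\Big)\le W_{t'-1}(i)\exp(\eta\hat v_{t'}(i))\le \exp(2\Lambda+1/2).$$

Finally, $(2\Lambda+1/2)/\eta\le5BqT$. ∎

Define the realized quantities $y_t(i)=X_i(\{t\})$ for $i=0,1$, and

$$y_t(i)=c_{k_t}+O_t-c_{k(i)}-\ell(e_{i,t},g_t)-\Gamma\qquad(i\in\Pi).$$

**Claim 6 (Realized sums).** *With probability at least $1-\delta/2$, we have $\sum_{t\in J}y_t(i)\le\Delta$ for every $i$ and every window $J\subseteq[1,\tau]$.*

*Proof.* Let $Z_t=y_t(i)-\hat v_t(i)$. An audit makes no error and costs at most $2$, so $\mathbb E_tZ_t\le2q$. Since $|y_t(i)|\le B$, we also have $|\eta Z_t|\le1$ and $\mathbb E_tZ_t^2\le4B^2K/q$. Hence $\mathbb E_t\exp(\eta Z_t)\le\exp(2\eta q+4\omega)$.

Fix $i$ and the first round of $J$. By Ville's maximal inequality for nonnegative supermartingales, except with probability $e^{-\Lambda}$, all such windows satisfy

$$\sum_{t\in J}Z_t\le\frac{\Lambda+4\omega T}\eta+2qT=4BqT+2qT\le5BqT .$$

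Take a union bound over the $mT$ choices and add Claim 5. ∎

**Claim 7 (The safeguard rarely fires).** *If the base rate is in $I$, the safeguard fires with probability at most $\delta/2$.*

*Proof.* Given $\mathcal F_{t-1}$, let $\nu$ be the law of $(e_{j,t},g_t)$ when $j\sim\bar w_t$. Its base rate is in $I$. The call costs cancel in $\sum_iW_{t-1}(i)\mathbb E_t\hat v_t(i)$, and what remains is the left side of (5). This sum is therefore nonpositive.

It follows that $\Phi_t=\sum_iW_t(i)$ satisfies $\mathbb E_t\Phi_t\le(1+\omega)\Phi_{t-1}+m$. Thus $(1+\omega)^{-t}\Phi_t+m(T-t)$ is a nonnegative supermartingale with initial value $m(T+1)$. By Ville's inequality, it stays below $e^\Lambda$ with probability at least $1-\delta/2$. On that event, $\Phi_t\le e^{5\Lambda/4}<e^{2\Lambda}$ throughout. ∎

After $\tau$ the algorithm always defers, so $y_t(0),y_t(1)\le0$. Claim 6 therefore gives the error bounds on all windows.

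If the base rate is in $I$, then with probability at least $1-\delta$, Claim 6 holds with $\tau=T$. Average its bound over the distribution on $\Pi$ that attains $\mathrm{OPT}(J)$. The terms of (4) that involve $p_0$ and $p_1$ have nonpositive sums under this distribution. What remains is the cost bound. ∎

### A.4 Proof of Theorem 4

Replacing a signal by its posterior probability produces a calibrated verifier and leaves $C$ unchanged. Indeed, the signal is independent of the label given the posterior, so any rule can be replaced by its conditional average. In particular, a mixture of calibrated verifiers is calibrated, and revealing the component does not change its value of $C$.

**Claim 8 (Stability).** *For calibrated $\mu$ and $\mu'$, we have $|C((1-\epsilon)\mu+\epsilon\mu')-C(\mu)|\le\epsilon$.*

*Proof.* For one direction, reveal the component, use the optimal rule on $\mu$, and defer on $\mu'$. For the other, take an optimal rule for the mixture and multiply its accept and reject probabilities by $1-\epsilon$. The result is feasible for $\mu$, and its probability of deciding is smaller by at most $\epsilon$. ∎

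**Proof of (a).** Take a feasible mixture in (2) with $I=\{\pi\}$. Let $\mu_n$ be the calibrated version of its $n$th component. Put $C_n=C(\mu_n)$, $\bar C=\sum_nw_nC_n$, and $\mu=\sum_nw_n\mu_n$. Following the binary signal is feasible for the mixture, so $C(\mu)=0$.

Give $\mu_n$ the call cost $c_n=\max_lC_l-C_n$, and give $\mu$ the call cost $c=\max_lC_l-\bar C$. Then $V(\mu_n,c_n)-V(\mu,c)=\bar C$ for every $n$. Also $L(\mu,c)=\sum_nw_nL(\mu_n,c_n)$, so some $n$ has $L(\mu_n,c_n)\le L(\mu,c)$. The price is therefore at least $\bar C$. Taking the supremum gives $\Gamma$.

For the upper bound, let $\mu$ be calibrated. The rule $e^\star$ minimizes $\mathbb E\ell$ over all rules, and every feasible rule has $\mathbb E\ell\le\Pr(Q)$. Hence $\mathbb E_\mu f^\star\le C(\mu)$. Lemma 1, applied to $(e^\star(s),g)$, gives $C(\mu)\le\mathbb E_\mu f^\star+\Gamma$. Thus $L\le V\le L+\Gamma$, and the price is at most $\Gamma$. ∎

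**Proof of (b).** Let $\gamma=1/4-\alpha^2$. By Claim 1, the verifiers $(2\alpha,0)$ and $(0,2\alpha)$ both have cost $\gamma$. Applied to their equal mixture, the construction in (a) uses equal call costs and gives the lower bound.

For the upper bound, build $f^\star$ from (4) with $p_0=p_1=p:=1-\alpha+1/(4\alpha)$. Then $p\ge1$ and $p\alpha=\gamma+\alpha$. Let $a$, $b$, and $z$ be the two error rates and the deferral probability of $e^\star$ under $\mu$. The mean of $f^\star$ is

$$M=z+p\big((a+b)/2-\alpha\big).$$

As in (a), $M_+\le C(\mu)$. It suffices to prove $C(\mu)\le M_+ +\gamma$. There are three cases.

- If $C_\pi(a,b)>0$, combine the first inequality of Lemma 1 with Claim 3 for $\rho=u=1/2$. This gives $C(\mu)\le M+\gamma$.
- If $C_\pi(a,b)=0$ and $a+b\ge\alpha$, then $C(\mu)\le z\le M+p\alpha/2\le M+\gamma$. The last step uses $\alpha\le\gamma$, which holds for $\alpha\le1/5$.
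- If $a+b<\alpha$, we may assume $z>0$, since otherwise $C(\mu)=0$. Turn each deferral into an acceptance with probability $(\alpha-a)/(2z)$ and into a rejection with probability $(\alpha-b)/(2z)$, normalizing these if their sum exceeds $1$. This is feasible because $\Pr(Q\mid g)\le2z$. Hence $C(\mu)\le(z-\alpha+(a+b)/2)_+\le(M+\gamma)_+$. ∎

**Proof of (c).** Choose a pair with $L_1\le L_2$ and $V_1-V_2\ge P-\epsilon/2$. Choose calibrated $\mu',\mu''$ with $\mathbb E_{\mu'}f<\mathbb E_{\mu''}f$. Mix $\mu'$ into verifier 1 and $\mu''$ into verifier 2, each with weight $\min(\epsilon/4,1)$. Now $L_1<L_2$, and Claim 8 gives $V_1-V_2\ge P-\epsilon$.

Draw the rounds independently, with the two scores independent given the label. The expected regret against verifier 1 is $(L_2-L_1)n'$, where $n'$ is the expected number of calls to verifier 2. Thus $n'=o(T)$. Claim 4 now gives $\mathbb E\,\mathrm{Cost}([T])\ge V_1T-o(T)$. The call costs were not changed, so the equal-cost statement also follows. ∎

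### A.5 Proof of Theorem 5

Let $\mu_a$ be the calibrated version of the binary verifier $(a,a)$, for $a\le1/2$. Its scores are $a$ and $1-a$. We have $C(\mu_a)=0$ for $a\le\alpha$, and (6) gives $C(\mu_a)=1-\alpha/a$ for $a\ge\alpha$.

**Proof of (a).** Set $a=\sqrt\alpha/2\ge\alpha$. Verifier 1 is $\mu_a$. Its mean squared loss is $a(1-a)$, and $C(\mu_a)=1-2\sqrt\alpha$.

Verifier 2 outputs $1/2$ with probability $4a\le1$, independently of the label, and otherwise outputs the label. It is calibrated, and its mean squared loss is $a>a(1-a)$. Deferring exactly on the score $1/2$ makes no errors and has oracle frequency $2\sqrt\alpha$.

As in A.4, sublinear regret forces $o(T)$ expected calls to verifier 2. Claim 4 completes the proof. ∎

**Proof of (b).** If $\mathbb E_\mu f$ is constant, then $\mu_{1/2}$ and $\mu_0$ show that the equal-cost price is $1-2\alpha$. Otherwise, choose calibrated $\mu',\mu''$ with $D:=\mathbb E_{\mu''}f-\mathbb E_{\mu'}f>0$.

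Fix $\epsilon\in(0,1/4)$. Let $a_n=\epsilon^n/2$ and $\varphi(a)=\mathbb E_{\mu_a}f$. For infinitely many $n$, there is $a\in\{0,a_{n+1}\}$ with

$$\varphi(a_n)\le\varphi(a)+\epsilon D .$$

Otherwise, for all large $n$, the sequence $\varphi(a_n)$ would fall by more than $\epsilon D$ at each step while staying above $\varphi(0)$.

For such an $n$, take $\alpha=a_{n+1}$. The verifier $(1-\epsilon)\mu_{a_n}+\epsilon\mu'$ has smaller mean loss than $(1-\epsilon)\mu_a+\epsilon\mu''$. By Claim 8, the first has $C\ge1-2\epsilon$ and the second has $C\le\epsilon$. The equal-cost price is therefore at least $1-3\epsilon$ along a sequence of targets tending to zero. It never exceeds $1$, and $\epsilon$ was arbitrary. ∎
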